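\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{a4wide}

\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\setN}{\mathbb{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}[thm]
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\begin{document}

\begin{frontmatter}
\title{SMML: a general, invariant solution for incidental parameter problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Strict Minimum Message Length (SMML) is an invariant estimation method that was long believed, without proof, to remain consistent when the number of parameters grows with the data. Later counterexamples suggested that it has no advantage over maximum likelihood. We show that over proper priors the original belief is essentially correct. In any estimation problem, the SMML estimate is accurate for every function of the parameter that can be estimated uniformly with error probability much smaller than $1/(1+I)$, where $I$ is the mutual information between parameter and data. This threshold is sharp. It follows that SMML is consistent on every incidental parameter problem that has a uniformly consistent estimator, over every proper prior with subexponential information. On the Gaussian Neyman-Scott problem it is consistent over all proper priors, and root-$N$ consistent over Wallace's improper prior. No Bayes estimator with a divergence loss, and no invariant method that ignores the prior, is consistent in the same generality.
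\end{abstract}

\begin{keyword}
Neyman-Scott \sep incidental parameters \sep consistent estimation \sep SMML \sep Dowe's conjecture \sep invariance
\end{keyword}
\end{frontmatter}

\section{Introduction}

In \cite{NS}, Neyman and Scott showed that maximum likelihood can be inconsistent for a parameter common to all observations when each observation also brings a new, incidental parameter. The known remedies, such as conditioning, differencing and integrating out (see \cite{Lancaster} for a review), or estimating a mixing distribution \cite{KW}, must all be told which parameter is of interest.

Dowe and Wallace \cite{DW} argued that no such guidance is needed. Strict Minimum Message Length (SMML) \cite{WB,Wallace} estimates all parameters jointly, is invariant to representation, and has approximations that are consistent on Neyman and Scott's Gaussian example over the prior $1/\sigma$. Dowe \cite{DBOW,Dowe} went on to conjecture that only minimum message length and closely related Bayesian methods can, in general, be both invariant and consistent on such problems.

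That SMML itself has this property was never proved. The consistency theory of Barron and Cover \cite{BC} does not cover incidental parameters. The recent analysis of Makalic and Schmidt \cite{MS} is for regular models of fixed dimension, and assumes that the SMML estimate is close to the maximum likelihood estimate. Brand \cite{BrandMML} pointed out that no problem was known on which SMML is consistent and maximum likelihood is not, and proved SMML inconsistent on the Gaussian example over the improper Jeffreys prior. Brand and Hendrey \cite{BH} added a discrete counterexample, in a setting where no uniformly consistent estimator is assumed to exist.

As an alternative, Brand \cite{RKL} proposed RKL, the Bayes estimator for the reverse Kullback-Leibler divergence.\footnote{Theorem 1 of \cite{RKL} states that RKL is consistent on the Gaussian example over every prior. This is too strong. In the notation of Section~\ref{SS:NS}, over the Jeffreys prior $1/\sigma^{N+1}$ the posterior of $\sigma^{-2}$ is a gamma distribution with shape $NJ/2$ and rate $NJs^2/2$. The RKL estimate $1/\E(\boldsymbol{\sigma}^{-2}|x)$ is then $s^2$, the inconsistent maximum likelihood estimate.} That paper leaves open whether any one method can be both invariant and consistent on general estimation problems.

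In this paper we show that SMML is such a method, and determine how far its consistency extends. Suppose the prior is proper, and let $I$ be the mutual information between parameter and data. We prove that a test of level $\delta$ rejects the SMML estimate with probability at most $15(\delta(1+I))^{1/3}$. No regularity is assumed, and the dimension does not appear. In an incidental parameter problem $\delta$ can be made exponentially small, while $I$ typically grows linearly, so consistency follows. We also show that the condition $\delta(1+I)\to0$ cannot be relaxed to any unbounded rate.

For the Gaussian example we obtain a bound that holds uniformly over all proper priors. We also prove the consistency that Dowe and Wallace expected over the prior $1/\sigma$, for SMML itself and at the rate $N^{-1/2}$.

The idea that SMML estimates should be hard to tell from the true parameter is Wallace's ``false oracle'' principle \cite{Oracle}. Its closest rigorous antecedent is in Kolmogorov complexity, where Vereshchagin and Vit\'anyi \cite{VV} showed that a shortest two-part description selects a model for which the data are nearly as typical as possible. Our proof borrows the Poisson code-book of Li and El Gamal \cite{LEG}. The step from passing tests to plug-in estimation is the one used for profile maximum likelihood in \cite{ADOS}. The new ingredient is a tail bound on the excess length of \emph{every} optimal code-book, obtained by inserting code-points into it.

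We remark that these results support Dowe's conjecture, which \cite{BH,RKL} regard as refuted. The conjecture is informal, and we do not claim that SMML is the only solution: a random draw from the posterior is another, if randomised estimates are allowed. However, we show that the two natural classes of competitors both fail. These are the Bayes estimators whose loss is a divergence, RKL among them, and the invariant methods that use no prior.

\section{Definitions}

\subsection{Point estimation}

An estimation problem consists of densities $f(x|\theta)$ on a space $X$, indexed by $\theta\in\Theta$, and a prior measure $h$ on $\Theta$. Spaces are standard Borel, densities are relative to a fixed $\sigma$-finite measure, and all functions are jointly measurable. We write $P_\theta$ for the distribution with density $f(\cdot|\theta)$, and
\[
r(x)\defeq\int_\Theta f(x|\theta)\,h(\dd\theta),\qquad r(A)\defeq\int_A r(x)\,\dd x,\qquad i(\theta,x)\defeq\log\frac{f(x|\theta)}{r(x)}.
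\]

The prior is \emph{proper} if it is a probability measure. In that case $\Pr$ and $\E$ refer to the joint distribution of $(\bth,\bx)$, and $I\defeq\E\, i(\bth,\bx)$ is the mutual information.

For any two densities $f$ and $g$, Markov's inequality and the bound $u\log(1/u)\le1/e$ give
\begin{equation}\label{Eq:basic}
P_f\big(\log(g/f)\ge t\big)\le e^{-t},\qquad \E_f|\log(f/g)|\le \KL(f\|g)+1.
\end{equation}
In particular, $\Pr(i(\bth,\bx)\le-t)\le e^{-t}$ and $\E|i(\bth,\bx)|\le I+1$.

An \emph{estimation method} assigns to each problem a set of estimators $\hat\theta:X\to\Theta$. Sets are needed because optimisation problems can have ties. The method is \emph{invariant} if bimeasurable relabellings of $X$ and $\Theta$ that turn one problem into another also turn the estimators of the first into those of the second. It is \emph{prior-free} if its estimators do not depend on $h$.

\subsection{Consistency}

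\begin{defi}
In an \emph{incidental parameter problem}, the parameter is $\theta=(\psi,\lambda_1,\lambda_2,\ldots)\in\Psi\times\Lambda^{\setN}$, and the observations $x_n$ are independent with densities $f(x_n|\psi,\lambda_n)$. The \emph{structural parameter} $\psi$ lies in a separable metric space $(\Psi,\rho)$. The $N$-th problem is that of estimating $(\psi,\lambda_1,\ldots,\lambda_N)$ from $(x_1,\ldots,x_N)$, and we write $i_N$ and $I_N$ for its $i(\bth,\bx)$ and $I$.
\end{defi}

A sequence of estimators is \emph{consistent over} a proper prior if its $\psi$ component converges almost surely to the true value. As in Doob's theorem, this is convergence at almost every parameter value. A method is consistent if every sequence of its estimators is.

We must exclude problems on which $\psi$ cannot be estimated at all.

\begin{defi}[Solvable problem]
An incidental parameter problem is \emph{solvable} if at least one of the following holds.
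\begin{enumerate}
\item[(A)] Some estimators $T_N$ satisfy $\sup_\theta P_\theta(\rho(T_N,\psi)>\epsilon)\to0$ for every $\epsilon>0$.
\item[(B)] Some estimators $T_N$ converge to $\psi$ in probability at every $\theta$, the space $\Psi$ is compact, and the maps $\psi\mapsto f(\cdot|\psi,\lambda)$, for $\lambda\in\Lambda$, are equicontinuous in $L^1$.
\end{enumerate}
\end{defi}

\begin{defi}[Subexponential information]
A proper prior has \emph{subexponential information} if $\log\max(i_N,1)=o(N)$ almost surely.
\end{defi}

Since $i_N$ is already a logarithm, this is a very weak requirement.

\begin{lemma}\label{L:subexp}
Suppose that for some density $g$ and almost every $\theta$,
\[
1+\KL\big(f(\cdot|\psi,\lambda_n)\,\|\,g\big)=e^{o(n)}.
\]
Then the prior has subexponential information.
\end{lemma}

\begin{proof}
Write
\[
i_N=\sum_{n\le N}\log\frac{f(x_n|\psi,\lambda_n)}{g(x_n)}+\log\frac{g(x_1)\cdots g(x_N)}{r(x_1,\ldots,x_N)}.
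\]
By \eqref{Eq:basic} and the Borel-Cantelli lemma, the last term is eventually below $N$. Given $\theta$, the absolute value of the sum has mean $e^{o(N)}$. By Markov's inequality and Borel-Cantelli, it is eventually below $e^{cN}$, for every $c>0$.
\end{proof}

For example, if each $x_n$ lies in a fixed finite set, as in discrete-choice panel models, then every proper prior qualifies.

\subsection{The Neyman-Scott problem}\label{SS:NS}

\begin{defi}
The \emph{Neyman-Scott problem} is the incidental parameter problem with $\psi=\sigma$, $\lambda_n=\mu_n$ and independent observations $x_{nj}\sim\mathcal N(\mu_n,\sigma^2)$, for $n\le N$ and $j\le J$, where $J\ge2$.
\end{defi}

Let $m$ be the vector of group means and let $s^2\defeq\sum_{n,j}(x_{nj}-m_n)^2/(NJ)$. Set $d\defeq NJ$ and $D\defeq N(J-1)$, so that $D\ge d/2\ge N$.

After a rotation, $x=(y,z)\in\setR^N\times\setR^D$, with $y=\sqrt J\,m$ and $|z|^2=NJs^2$. Under $\theta=(\sigma,\mu)$,
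\[
x=c_\theta+\sigma\xi,\qquad c_\theta\defeq(\sqrt J\mu,0),
\]
where $\xi=(\xi_y,\xi_z)$ is a standard Gaussian vector. Maximum likelihood estimates $\sigma^2$ by $s^2$, whereas the usual consistent estimator is $|z|^2/D=Js^2/(J-1)$.

\section{The SMML estimator}

A \emph{code-book} is an estimator $F$ with countably many values. These are its \emph{code-points}, and their preimages are its \emph{cells}. Let
\[
q_F(\theta)\defeq r(F^{-1}(\theta)),\qquad p_F(x)\defeq q_F(F(x))\,f(x|F(x)),\qquad \ell_F(x)\defeq\log\frac{r(x)}{p_F(x)}.
\]
Thus $\ell_F(x)$ is the amount by which a two-part message, stating first $F(x)$ and then $x$, is longer than the optimal one-part message.

\begin{defi}[SMML \cite{WB,Wallace}]
For a probability density $r$, the \emph{excess length} of $F$ is $\Delta(F)\defeq\int r\,\ell_F\,\dd x$. The code-book $F$ is \emph{$\eta$-optimal} if $\Delta(F)$ is finite and at most $\inf_{F'}\Delta(F')+\eta$. The \emph{SMML estimators} are the $0$-optimal code-books.
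\end{defi}

Because $\int p_F\le1$, the excess length is well defined and nonnegative. As in \cite{BH}, each optimal code-book is an estimator in its own right. (In \cite{BrandMML} they are merged into one set-valued estimator.)

For proper priors we prove our results for $\eta$-optimal code-books, so it does not matter whether the infimum is attained. Such code-books exist for all $\eta>0$ whenever $I<\infty$. Indeed, the strong functional representation lemma \cite{LEG} then provides a variable $\boldsymbol{u}$, independent of $\bx$, such that $\bth$ is a function of $(\bx,\boldsymbol{u})$ and the conditional entropy $H(\bth|\boldsymbol{u})$ is finite. Fixing $\boldsymbol{u}$ gives a code-book, and the average excess length of these code-books is $H(\bth|\boldsymbol{u})-I$.

Over an improper prior the total length is infinite, and optimality is understood locally. We then call $F$ an SMML estimator if its cells have finite, positive $r$-measure, and its restriction to each finite union $U$ of cells is an SMML estimator for the density $r1_U/r(U)$. We do not address existence in this case, which is used only in Theorem~\ref{T:wallace}.

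\section{Invariance and consistency}

Relabelling $X$ and $\Theta$ changes neither $q_F$ nor the ratio $r/f$, so SMML is invariant \cite{WB}. Our main result is that it is also consistent.

\begin{thm}\label{T:main}
SMML is consistent on every solvable incidental parameter problem, over every proper prior with subexponential information. So is every sequence of $\eta_N$-optimal code-books with $\sum_N\eta_N<\infty$.
\end{thm}

This follows from an inequality that holds in all estimation problems. A \emph{test of level $\delta$} is a set $\cR\subseteq\Theta\times X$ with $P_\theta((\theta,x)\in\cR)\le\delta$ for every $\theta$. We say that $\theta$ is \emph{rejected} at $x$ if $(\theta,x)\in\cR$, and \emph{accepted} otherwise.

\begin{thm}\label{T:test}
Let the prior be proper, let $F$ be $\eta$-optimal, and let $\cR$ be a test of level $\delta$. For any function $a:\Theta\to\setR$ and positive integer $L$, let $\cW$ be the event
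\[
a(\bth)\le i(\bth,\bx)<a(\bth)+L.
\]
Then
\begin{equation}\label{Eq:window}
\Pr\big(\cW\text{ and }F(\bx)\text{ is rejected}\big)\le7\sqrt{L\delta}+2\eta.
\end{equation}
If $I<\infty$, then
\begin{equation}\label{Eq:info}
\Pr\big(F(\bx)\text{ is rejected}\big)\le15\big(\delta(1+I)\big)^{1/3}+2\eta.
\end{equation}
\end{thm}

The intuition is that a message which asserts a rejected estimate wastes about $\log(1/\delta)$ nats, whereas an optimal code-book rarely wastes much more than $\log L$. To prove the latter, we first record that an optimal code-book cannot be improved by adding code-points.

\begin{lemma}\label{L:insert}
Let $F$ be $\eta$-optimal for a probability density $r$. For any countable list of points $\theta_k\in\Theta$ and weights $w_k>0$, the set
\[
S\defeq\{x: w_kf(x|\theta_k)\ge e\,p_F(x)\text{ for some }k\}
\]
satisfies $r(S)\le\sum_kw_k+\eta$.
\end{lemma}

\begin{proof}
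By monotone convergence, we may assume that the list is finite. Let $w=\sum_kw_k$. Let $F'$ agree with $F$ outside $S$, and on $S$ let it be the first $\theta_k$ that satisfies the inequality. Consider the probability mass function
\[
v(\theta)=\frac{q_F(\theta)+\sum_{k:\theta_k=\theta}w_k}{1+w}.
\]
By construction, $v(F'(x))f(x|F'(x))\ge e^{1_S(x)}p_F(x)/(1+w)$. That is, $r$-almost everywhere,
\[
\ell_{F'}(x)+\log\frac{q_{F'}(F'(x))}{v(F'(x))}\le\ell_F(x)-1_S(x)+\log(1+w).
\]
Both terms on the left have integrable negative parts. Integrating against $r$ gives
\[
\Delta(F')+\KL(q_{F'}\|v)\le\Delta(F)-r(S)+w,
\]
and the left side is at least $\Delta(F)-\eta$.
\end{proof}

\begin{lemma}\label{L:tail}
In the setting of Theorem~\ref{T:test}, for every real $t$,
\[
\Pr\big(\cW\text{ and }\ell_F(\bx)\ge t\big)\le12Le^{-t}+2\eta.
\]
\end{lemma}

\begin{proof}
Draw a Poisson process on $\Theta\times\{0,\ldots,L-1\}$ with the $\sigma$-finite intensity $e^{a(\theta)+k+1}h(\dd\theta)$. Give the point $(\theta,k)$ the weight $e^{1-t-a(\theta)-k}$. The expected total weight is $Le^{2-t}$.

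Say that $(\theta,k)$ \emph{serves} $x$ if $a(\theta)+k\le i(\theta,x)<a(\theta)+k+1$. If a point of weight $w$ serves $x$, and $\ell_F(x)\ge t$, then
\[
wf(x|\theta)\ge e^{1-t}r(x)\ge e\,p_F(x).
\]
Applying Lemma~\ref{L:insert} to each realisation of the process and averaging, we get
\begin{equation}\label{Eq:served}
\int_{\{\ell_F\ge t\}}r(x)\,\text{Prob}(x\text{ is served})\,\dd x\le Le^{2-t}+\eta.
\end{equation}

The number of points that serve $x$ is Poisson, with mean at least
\[
\pi(x)\defeq\int_\Theta e^{i(\theta,x)}\,1\{a(\theta)\le i(\theta,x)<a(\theta)+L\}\,h(\dd\theta)=\Pr(\cW|\bx=x).
\]
Hence $x$ is served with probability at least $1-e^{-\pi(x)}\ge(1-1/e)\pi(x)$. The left side of \eqref{Eq:served} is therefore at least $(1-1/e)\Pr(\cW\text{ and }\ell_F(\bx)\ge t)$. Finally, $e^2/(1-1/e)<12$ and $1/(1-1/e)<2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:test}]
We may assume $\delta>0$. Where $\ell_F<t$ we have $r<e^tp_F$, so, summing over the code-points,
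\[
\Pr\big(\ell_F(\bx)<t\text{ and }F(\bx)\text{ is rejected}\big)\le e^t\sum_\theta q_F(\theta)P_\theta\big((\theta,x)\in\cR\big)\le e^t\delta.
\]
Add this to the bound of Lemma~\ref{L:tail} and take $e^t=\sqrt{12L/\delta}$. This gives \eqref{Eq:window}.

For \eqref{Eq:info}, we may assume that $\gamma=\delta(1+I)$ is at most $1$. Let $M=\lceil(1+I)\gamma^{-1/3}\rceil$, and take $a=-M$ and $L=2M$. Then $7\sqrt{L\delta}\le14\gamma^{1/3}$, and by \eqref{Eq:basic} the event $\cW$ fails with probability at most $(1+I)/M\le\gamma^{1/3}$.
\end{proof}

\begin{cor}\label{C:plugin}
Let the prior be proper, with $I<\infty$, and let $\psi$ be any function from $\Theta$ to a separable metric space. If some estimator $T$ satisfies $P_\theta(\rho(T,\psi(\theta))>\epsilon)\le\delta$ for all $\theta$, then every $\eta$-optimal $F$ satisfies
\[
\Pr\big(\rho(\psi(F(\bx)),\psi(\bth))>2\epsilon\big)\le16\big(\delta(1+I)\big)^{1/3}+2\eta.
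\]
\end{cor}

\begin{proof}
Reject $\theta$ when $\rho(T(x),\psi(\theta))>\epsilon$. An error above $2\epsilon$ requires that $\bth$ or $F(\bx)$ be rejected.
\end{proof}

Note that $F$ depends on neither $\psi$ nor $T$. To prove Theorem~\ref{T:main} it remains to supply the tests, which we do by standard separation arguments (cf.\ \cite{Kraft,Schwartz}).

\begin{lemma}\label{L:tests}
In a solvable problem, for every $\epsilon>0$ there are constants $C,c>0$ and tests of level $Ce^{-cN}$ for the $N$-th problem, such that any two parameters accepted at the same observation satisfy $\rho(\psi,\psi')\le\epsilon$.
\end{lemma}

\begin{proof}
Under (A), choose $n_0$ such that $P_\theta(\rho(T_{n_0},\psi)>\epsilon/2)\le1/4$ for all $\theta$. Apply $T_{n_0}$ to $k=\lfloor N/n_0\rfloor$ disjoint blocks of observations, and reject $\theta$ if at least half of the results are farther than $\epsilon/2$ from $\psi$. By Hoeffding's inequality this has level $e^{-k/8}$. For any two accepted parameters, some block gives a result within $\epsilon/2$ of both.

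Under (B), let $\psi\ne\psi'$. We claim that the convex hulls of $\{f(\cdot|\psi,\lambda)\}_\lambda$ and $\{f(\cdot|\psi',\lambda)\}_\lambda$ are at positive $L^1$ distance. If not, choose for each $n$ a finite mixture from each hull, at total variation distance at most $2^{-n-1}$ from one another. The two product distributions are then within $1/2$ of each other. However, by dominated convergence $T_N$ tends in probability to $\psi$ under one and to $\psi'$ under the other, a contradiction.

By the Hahn-Banach theorem, some function $\phi$ with $|\phi|\le1$ has
\[
\sup_\lambda\E_{\psi,\lambda}\phi<\inf_\lambda\E_{\psi',\lambda}\phi.
\]
By equicontinuity, a positive gap persists on a neighbourhood of $(\psi,\psi')$. The set of pairs with $\rho(\psi,\psi')\ge\epsilon$ is compact. Hence there are $\phi_1,\ldots,\phi_k$ and $\gamma>0$ such that each such pair has a gap larger than $2\gamma$ for some $\phi_l$.

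Reject $\theta$ if any of the averages $\frac1N\sum_n\phi_l(x_n)$ differs from its mean under $\theta$ by more than $\gamma$. This test has level $2ke^{-N\gamma^2/2}$, and it cannot accept both members of such a pair.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Fix $\epsilon$ and take the tests of Lemma~\ref{L:tests}. Let $M_N=\lceil e^{cN/2}\rceil$, and let $\cW_N$ be the event $-M_N\le i_N<M_N$. By subexponential information and \eqref{Eq:basic}, almost surely $\cW_N$ holds for all large $N$.

By \eqref{Eq:window}, the probability that $\cW_N$ holds and the estimate is rejected is $O(e^{-cN/4})+2\eta_N$. This is summable, as is the probability that $\bth$ is rejected. Almost surely, then, both are eventually accepted, and their structural components are within $\epsilon$. Letting $\epsilon$ run through a sequence tending to zero completes the proof.
\end{proof}

With a suitable prior, ``almost every parameter value'' can be improved to ``every'', which is the notion of consistency used in \cite{RKL}. When the prior is exchangeable in the $\lambda_n$, permuting the indices turns $F$ into another code-book, $F^\tau(x)=\tau^{-1}F(\tau x)$, with the same excess length. We break this tie at random.

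\begin{thm}\label{T:every}
Assume (B), that $\Lambda$ is a compact metric space, and that
\[
\int\frac{f(x|\psi,\lambda)^2}{f(x|\psi',\lambda')}\,\dd x\to1
\]
uniformly as the distance from $(\psi,\lambda)$ to $(\psi',\lambda')$ tends to zero. Let $\psi$ have a proper prior of full support, and let the $\lambda_n$ be sampled, independently of $\psi$, from a Dirichlet process whose base measure has full support. If $F_N$ is $e^{-N}$-optimal and $\tau_N$ is a uniformly random permutation, then under every $\theta\in\Psi\times\Lambda^\setN$ the structural component of $F_N^{\tau_N}$ converges almost surely to $\psi$.
\end{thm}

\begin{proof}
Let $g$ be the average of the densities at a fine finite net of $\Psi\times\Lambda$. Then $\KL(f(\cdot|\psi,\lambda)\|g)$ is bounded, so $I_N=O(N)$.

Fix $\epsilon$ and use the tests built under (B). They are unchanged when parameter and observation are permuted together. The probability $\beta_N(\theta)$ that $F_N^{\tau_N}(x)$ is rejected under $\theta$ is therefore symmetric in $\lambda_1,\ldots,\lambda_N$. By \eqref{Eq:info}, its prior mean is $O(e^{-c'N})$ for some $c'>0$.

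Fix $\theta$. Choose a neighbourhood $U$ of $\psi$ and a finite partition of $\Lambda$ into sets with nonempty interior. Make them so small that the integral in the statement is at most $e^{c'/2}$ whenever $\psi'\in U$ and $\lambda,\lambda'$ lie in the same part.

The numbers of incidental parameters in the parts have a Dirichlet-multinomial prior, under which every outcome has probability at least $N^{-O(1)}$. Hence some $\theta'$ with $\psi'\in U$, and with the same numbers as $\theta$, has $\beta_N(\theta')\le N^{O(1)}e^{-c'N}$. By symmetry we may reorder it so that $\lambda'_n$ and $\lambda_n$ lie in the same part for every $n\le N$. The Cauchy-Schwarz inequality now gives
\[
\beta_N(\theta)^2\le e^{c'N/2}\beta_N(\theta')\le N^{O(1)}e^{-c'N/2}.
\]
So $\beta_N(\theta)$ is summable, and we conclude as in Theorem~\ref{T:main}.
\end{proof}

\section{Consistency on Neyman-Scott}

\subsection{Proper priors}

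On the Gaussian problem no condition on the information is needed. The prior below may depend on $N$, and may couple $\sigma$ and the $\mu_n$ in any way.

\begin{thm}\label{T:gauss}
For Neyman-Scott over any proper prior, every $\eta$-optimal code-book satisfies, for $0<\epsilon\le1$,
\[
\Pr\big(|\log(\hat\sigma(\bx)/\boldsymbol{\sigma})|>\epsilon\big)\le45\sqrt{NJ}\,e^{-N\epsilon^2/12}+2\eta.
\]
In particular, SMML is consistent over every proper prior.
\end{thm}

The reason is that, however large $i(\bth,\bx)$ may be, it varies little once $\bth$ is given.

\begin{lemma}\label{L:window}
For Neyman-Scott over any proper prior, there is a function $a$ for which the event $\cW$ with $L=14d$ has probability at least $1-6e^{-N/4}$.
\end{lemma}

\begin{proof}
Note that $0<r(x)<\infty$ whenever $z\ne0$. Let $x=c_\theta+\sigma\xi$ and $x'=c_\theta+\sigma\xi'$, with $\theta$ drawn from the prior and $\xi,\xi'$ independent standard Gaussian vectors. Let $G$ be the event that $|\xi|^2\le4d$ and $|\xi_z|^2\ge D/4$, and that the same holds for $\xi'$.

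The Chernoff bound for a $\chi^2_k$ variable to lie beyond $uk$, on either side of its mean, is $(ue^{1-u})^{k/2}$. It shows that $G$ fails with probability at most $4e^{-N/4}$.

On $G$ we have $\sigma\sqrt{d/8}\le|z|\le2\sigma\sqrt d$, and therefore
\[
|x-x'|\le12|z|,\qquad f(x|\theta)\le\left(\frac{2d}{\pi|z|^2}\right)^{d/2}.
\]
Use the second bound on $f(x|\theta)$, and integrate $f(x'|\theta)$ over the prior. The probability that $G$ holds and $r(x')\le e^{-5d}r(x)$ is then at most
\[
\iint_{|x-x'|\le12|z|}\left(\frac{2d}{\pi|z|^2}\right)^{d/2}e^{-5d}r(x)\,\dd x'\dd x\le e^{-5d}(576e)^{d/2}\le e^{-d},
\]
since the unit ball has volume at most $(2\pi e/d)^{d/2}$. The same holds with $x$ and $x'$ exchanged.

On $G$ we also have $|\log(f(x|\theta)/f(x'|\theta))|\le2d$. So $|i(\theta,x)-i(\theta,x')|<7d$ with probability at least $1-6e^{-N/4}$. By Fubini's theorem this remains true for some fixed $\xi'$ with $\xi'_z\neq0$. Take $a(\theta)=i(\theta,c_\theta+\sigma\xi')-7d$.
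\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:gauss}]
Reject $\theta$ when $|\log(|z|^2/(D\sigma^2))|>\epsilon$. By the Chernoff bound this has level $\delta=2e^{-N\epsilon^2/6}$. If the true parameter and the estimate are both accepted, then $|\log(\hat\sigma/\sigma)|\le\epsilon$. By \eqref{Eq:window} and Lemma~\ref{L:window}, this fails with probability at most
\[
7\sqrt{14d\delta}+6e^{-N/4}+\delta+2\eta\le45\sqrt d\,e^{-N\epsilon^2/12}+2\eta.\qedhere
\]
\end{proof}

\subsection{The Wallace prior}

The prior used in \cite{DW,Wallace} is $\dd\mu\,\dd\sigma/\sigma$. Theorem~\ref{T:gauss} already covers all of its proper truncations, uniformly. We now treat the improper prior itself.

Let $\Pr_{R,b}$ refer to data generated from this prior, restricted to $\sqrt J\mu\in[-R,R]^N$ and $\sigma\in[1/b,b]$ and normalised. The frequency of an event is measured by
\[
\overline{\Pr}\defeq\limsup_{b\to\infty}\,\limsup_{R\to\infty}\,{\Pr}_{R,b}.
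\]
At the true parameter, $NJs^2/\sigma^2$ is distributed as $\chi^2_D$. The next theorem says that what is unlikely for this quantity remains unlikely at the SMML estimate, uniformly in $N$ and $J$.

\begin{thm}\label{T:wallace}
For Neyman-Scott over the Wallace prior, with $N\ge3$, every SMML estimator and every Borel set $A$ satisfy
\[
\overline{\Pr}\big(NJs^2/\hat\sigma^2\in A\big)\le26\,\mathrm{Prob}(\chi^2_D\in A)^{2/5}.
\]
\end{thm}

Taking $A=\{u:|u-D|>K\sqrt D\}$ with $K$ large shows that SMML is root-$N$ consistent under $\overline{\Pr}$. Taking $A=\{u:|u-D|\le K\sqrt D\}$ with $K$ small shows that its relative deviation from $Js^2/(J-1)$ has order exactly $D^{-1/2}$. So SMML is not asymptotically equivalent to the usual estimator.

\begin{proof}
Scale the prior so that under $r$ the pair $(y,\log|z|)$ has Lebesgue measure. Then $r(x)\propto|z|^{-D}$, and for a constant $\kappa$,
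\begin{equation}\label{Eq:iota}
i(\theta,c_\theta+\sigma\xi)=\kappa-N\log\sigma+\iota(\xi),\qquad \iota(\xi)\defeq D\log|\xi_z|-|\xi|^2/2.
\end{equation}
Let $F$ have cells $C_j$, with measures $q_j$ and code-points $\theta_j=(\sigma_j,\mu_j)$. Let $\delta\in(0,1]$ be any upper bound on $\text{Prob}(\chi^2_D\in A)$.

Apply Lemma~\ref{L:insert} on a finite union $U$ of cells, with one point of weight $w/r(U)$, and let $U$ increase to $X$. For all $\theta$ and $w>0$, this gives
\begin{equation}\label{Eq:single}
r\big(\{x:wf(x|\theta)\ge e\,p_F(x)\}\big)\le w.
\end{equation}

\emph{Step 1: long messages are rare.} With $w=e^{1-t-a}$, \eqref{Eq:single} gives, for every $\theta$ and real $a$,
\[
P_\theta\big(a\le i(\theta,x)<a+1,\ \ell_F(x)\ge t\big)\le e^{a+1}w=e^{2-t}.
\]
The variable $|\xi_z|^2/2$ is gamma with shape $\alpha=D/2$. Its covariance with its logarithm is $1$, and that logarithm has variance at most $1/\alpha+1/\alpha^2$. Therefore
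\[
\text{Var}\,\iota\le N/2+(\alpha+1)-2\alpha+\alpha\le N.
\]
For $M\ge1$, the values within $M\sqrt N$ of the mean of $i(\theta,x)$ are covered by at most $3M\sqrt N$ unit intervals. By Chebyshev's inequality, for every $\theta$,
\begin{equation}\label{Eq:long}
P_\theta(\ell_F\ge t)\le3M\sqrt N\,e^{2-t}+M^{-2}.
\end{equation}

\emph{Step 2: short messages rarely fall in $A$.} Let $Z_j$ be the set of $x\in C_j$ with $\ell_F(x)<t$ and $|z|^2/\sigma_j^2\in A$. On $C_j$, the condition $\ell_F<t$ means $i(\theta_j,x)>-t-\log q_j$.

Under $P_{\theta_j}$, and given $z$, the variable $i(\theta_j,x)$ is a constant minus $|\xi_y|^2/2$. By Stirling's formula, its density is at most $(\pi(N-2))^{-1/2}\le N^{-1/2}$. Since $r(x)=f(x|\theta_j)e^{-i(\theta_j,x)}$,
\begin{equation}\label{Eq:short}
r(Z_j)\le\frac{\delta}{\sqrt N}\int_{-t-\log q_j}^\infty e^{-u}\,\dd u=\frac{\delta e^tq_j}{\sqrt N}.
\end{equation}

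\emph{Step 3: cells stay near their code-points.} Constants in this step may depend on $N$, $J$ and $t$, but not on $j$. Let
\[
V_j(K)\defeq\{x:|x-c_{\theta_j}|\le K\sigma_j,\ |z|\ge\sigma_j/K\}.
\]
Because $\sigma_j$ is optimal for its own cell, the $r$-average of $|x-c_{\theta_j}|^2$ over $C_j$ is $d\sigma_j^2$. So at least three quarters of $C_j$ lies within $2\sqrt d\,\sigma_j$ of $c_{\theta_j}$.

Consider the part of this ball where $|z|<\sigma_j/K$. Its $y$ coordinates can be covered by at most $(1+4\sqrt dK)^N$ balls of radius $\sigma_j/K$. For each small ball, take $\theta$ with $c_\theta$ at its centre and $\sigma=\sigma_j/K$. On the corresponding piece of $C_j$,
\[
f(x|\theta)\ge e^{-1}K^d(2\pi\sigma_j^2)^{-d/2},\qquad p_F(x)\le q_j(2\pi\sigma_j^2)^{-d/2}.
\]
By \eqref{Eq:single}, the piece has measure at most $e^2K^{-d}q_j$. As $d>N$, for a large $K\ge2\sqrt d$ the pieces total at most $q_j/4$. Hence
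\begin{equation}\label{Eq:half}
r(C_j\cap V_j(K))\ge q_j/2.
\end{equation}

In particular $q_j\le2r(V_j(K))$, which is a constant times $\sigma_j^N$. By \eqref{Eq:iota}, then, $\iota((x-c_{\theta_j})/\sigma_j)$ is bounded below on $Z_j$. The superlevel sets of $\iota$ are compact and avoid $\xi_z=0$, so $Z_j\subseteq V_j(K')$ for some $K'\ge K$.

\emph{Step 4: summation.} Let $B=B(R,b)$ be the set of $x$ with $y\in[-R,R]^N$ and $1/b\le|z|\le b$. If $Z_j$ meets $B$, then $V_j(K')$ is contained in $B'=B(R+2bK'^2,\,bK'^2)$. By \eqref{Eq:half}, the $q_j$ of all such cells sum to at most $2r(B')$.

The density of $x$ under $\Pr_{R,b}$ is at most $r(x)/r(B)$. In the iterated limit, $\Pr_{R,b}(B)\to1$ and $r(B')/r(B)\to1$. So \eqref{Eq:long} and \eqref{Eq:short} give
\[
\overline{\Pr}\big(|z|^2/\hat\sigma^2\in A\big)\le\frac{2\delta e^t}{\sqrt N}+3M\sqrt N\,e^{2-t}+M^{-2}.
\]
With $e^t=\sqrt N\delta^{-3/5}$ and $M=\delta^{-1/5}$, this is $(3+3e^2)\delta^{2/5}\le26\,\delta^{2/5}$.
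\end{proof}

\section{Limits to general consistency}

\subsection{The information threshold}

One might suspect that the role of $I$ in Theorem~\ref{T:test} is an artefact of the proof. It is not.

\begin{thm}\label{T:sharp}
Let $0<p<1$, and let $\omega_N\ge1$ be nondecreasing and unbounded. There is an incidental parameter problem with a proper prior, under which $\psi$ is uniform on $\{0,1\}$, with the following properties. Some estimator of $\psi$ errs with probability at most $\delta_N=p^N$ at every $\theta$, and $\delta_N(1+I_N)=O(\omega_N)$. Yet every $\eta$-optimal code-book returns $\psi=0$ with probability at most $4\omega_N^{-1/2}+\eta$.
\end{thm}

\begin{proof}
Let $M_k=\omega_kp^{-k}$, and let $g_k$ be the density $1/(M_ku)$ on $[e^{-M_k},1]$, regarded as a density on the circle $\setR/\mathbb Z$. The incidental parameter is $\lambda_n=(k_n,\phi_n)\in\setN\times\setR/\mathbb Z$. The observation is $x_n=(k_n,y_n,b_n)$, with $y_n$ on the circle and $b_n\in\{0,1\}$.

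If $\psi=0$, then $b_n=0$ and $y_n-\phi_n$ has density $g_{k_n}$. If $\psi=1$, then $y_n$ is uniform and, independently, $b_n=0$ with probability $p$. Under the prior, $k_n=n$, while $\psi$ and the $\phi_n$ are independent and uniform.

The estimator that returns $0$ exactly when all $b_n$ vanish errs with probability at most $p^N$. Let $Y$ be the set on which $k_n=n$ and $b_n=0$ for all $n\le N$. On $Y$ we have $r=(1+p^N)/2$. Since $g_k\le e^{M_k}$, it follows that $I_N\le\log2+\sum_{n\le N}M_n=O(\omega_Np^{-N})$.

A code-book $F$ of finite excess length almost surely returns $\psi=0$ only on $Y$. Let $w=\omega_N^{-1/2}$ and $v=wp^N/e$. A parameter with $\psi=1$ and $k_n=n$ has likelihood $p^N$ on $Y$. Inserting it with weight $w$, Lemma~\ref{L:insert} gives $r(Y\cap\{p_F\le v\})\le w+\eta$.

On the other hand, $g_N$ exceeds any level $u$ on a set of length at most $1/(M_Nu)$. Take a code-point with $\psi=0$ and $k_n=n$ whose cell has probability $q$. Integrating first over $y_N$, the set where $q\prod_ng_n(y_n-\phi_n)>v$ has volume at most $q/(M_Nv)$. Summing over code-points, the probability that $F$ returns $\psi=0$ with $p_F>v$ is at most $1/(M_Nv)=ew$. The total is $(1+e)w+\eta$.
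\end{proof}

Thus SMML is consistent in probability whenever $\delta_N(1+I_N)\to0$, and can fail when this product grows, however slowly. Taking $p$ near $1$ shows that Theorem~\ref{T:main} fails if information of order $e^{cN}$ is allowed, for any $c>0$.

\subsection{Bayes estimators}

By a \emph{divergence} we mean any function of two distributions, with values in $[0,\infty]$, that cannot increase when both are passed through the same Markov kernel. Examples are the losses of RKL and of minEKL \cite{DBOW}, all $f$-divergences and R\'enyi divergences, the zero-one loss, and increasing functions of these. The question of whether RKL can be improved within the invariant methods is raised in \cite{RKL}. The next result shows that no change of divergence makes it generally consistent.

\begin{thm}\label{T:bayes}
Let $x_n\sim\mathcal N(\psi\lambda_n,1)$, with $\psi\in\{0,1/10\}$ and $\lambda_n\in\{-1,1\}$ all independent and uniform under the prior. SMML is consistent on this problem. However, almost surely, for all large $N$, the estimate $\psi=0$ minimises the posterior expectation of every divergence. No Bayes estimation method whose loss is a divergence is therefore consistent.
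\end{thm}

\begin{proof}
The average of the $x_n^2$ shows that (A) holds. Lemma~\ref{L:subexp} and Theorem~\ref{T:main} then give the first claim.

A pair of unit-covariance Gaussians can be mapped to any pair with means at most as far apart, by a rigid motion, a contraction and the addition of noise. So every divergence is here a nondecreasing function of the distance between the mean vectors. It suffices to show that, under the posterior, the true mean vector is stochastically closer to the origin than to any vertex $v\in\{\pm1/10\}^N$.

Its distance from the origin is $0$ if $\psi=0$, and $\sqrt N/10$ otherwise. Its distance from $v$ is below $\sqrt N/10$ only if $\psi=1/10$ and it differs from $v$ in fewer than $N/4$ coordinates. By Hoeffding's inequality, the prior odds of this event against $\psi=0$ are at most $e^{-N/8}$. The posterior odds are therefore at most
\[
\exp\Big(-\frac N8+\frac1{10}\sum_{n\le N}|x_n|\Big).
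\]
Under either value of $\psi$, the average of the $|x_n|$ converges to a limit below $5/4$. So eventually these odds are below $1$ for all $v$ at once, which gives the required ordering.
\end{proof}

For a divergence that is zero on equal Gaussians and finite and positive on distinct ones, such as that of RKL, the proof shows that no estimate with $\psi\ne0$ is a minimiser.

\subsection{Methods without a proper prior}

Finally, the generality of Corollary~\ref{C:plugin} cannot be had without the prior. The obstruction is a version of Stein's example \cite{Stein}, and occurs within Neyman-Scott itself. Consider estimating both $\sigma^2$ and the total mean square $\zeta^2\defeq\sigma^2+|\mu|^2/N$ by substituting a joint estimate.

\begin{thm}\label{T:free}
Generate Neyman-Scott data with $\sigma$ uniform on $[1,2]$ and independent standard Gaussian $\mu_n$. SMML over this prior is consistent in probability for both $\sigma$ and $\zeta$. This is false for every invariant method that returns an estimator for each $N$ and either is prior-free or is given a prior invariant under translations of $\mu$.
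\end{thm}

\begin{proof}
The statistic $|x|/\sqrt d$ has second moment $\zeta^2$, and is a Lipschitz function of $\xi$ with constant $\sigma/\sqrt d\le\zeta/\sqrt d$. By Gaussian concentration, it estimates $\zeta$ to any fixed relative accuracy with uniformly exponentially small error probability. As $I_N=O(N)$, Corollary~\ref{C:plugin} and Theorem~\ref{T:gauss} give the first claim.

For the second, take any estimator returned by the method, and write its estimate of $\mu$ as $m+u(x)$. For $b\in\setR^N$, let $x+b$ denote the data with $b_n$ added to group $n$. By invariance, the method also returns an estimator whose estimate of $\mu$ is $m+u(x+b)$.

Condition on $\sigma$, so that $m$ and $z$ are independent, and draw $b$ uniformly from a large cube. If the cube is large enough, the pair $(m,x+b)$ is within total variation distance $1/N$ of an independent pair with the same law of $m$. For any fixed $u$, the variable $|m+u|^2$ is stochastically at least $|m|^2$, which is distributed as $(1+\sigma^2/J)\chi^2_N$. Averaging over $\sigma$, there is therefore a choice of $b$ for each $N$ such that
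\[
\Pr\big(|\hat\mu|^2/N\le1+1/(2J)\big)\to0.
\]
But $|\hat\mu|^2/N=\hat\zeta^2-\hat\sigma^2$, whereas $\zeta^2-\sigma^2\to1$.
\end{proof}

\section{Conclusions and future research}

We have shown that one invariant estimation method can be consistent across incidental parameter problems in general, without being told which parameter is structural, and that SMML is such a method. Its consistency comes from a comparison of two costs. Asserting an estimate that fails a test of level $\delta$ wastes about $\log(1/\delta)$ nats, whereas an optimal two-part code wastes at most about $\log(1+I)$. Theorem~\ref{T:sharp} shows that when the second cost is the larger, SMML can prefer the wrong answer.

Together with Theorems~\ref{T:bayes} and~\ref{T:free}, this gives a precise sense in which Dowe's conjecture is correct: SMML has a general consistency property that no Bayes estimator with a divergence loss, and no prior-free invariant method, shares.

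Two questions remain. The first is the limiting distribution in Theorem~\ref{T:wallace}. If SMML is exactly a false oracle, its estimate of $\sigma$ should have twice the variance of the usual one, as a draw from the posterior does. The second is computational. Our proof of Theorem~\ref{T:test} uses optimality only through Lemma~\ref{L:insert}, and it would be useful to know whether code-books with that property can be found efficiently in natural problems.

\end{document}
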